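# Optimal Acceleration under Markovian Stochasticity with Stationary Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods driven by a Markov chain pay for the mixing time $\tau$ only in the statistical term of their complexity, provided that the noise is controlled at every state of the chain. We determine what happens when the variance is bounded only under the stationary distribution. For convex $L$-smooth sample losses, the minimax oracle complexity of reaching accuracy $\varepsilon$ with high probability is
$$\widetilde\Theta\left(\tau+\sqrt{\frac{\tau LR^2}{\varepsilon}}+\frac{\tau\sigma^2R^2}{\varepsilon^2}\right).$$
Dependence therefore slows down acceleration itself by a factor $\sqrt\tau$, even when the statistical term is negligible. Without regularity of the losses, the factor becomes $\tau$. The lower bound applies to all randomized algorithms, and an accelerated proximal method attains it. Both results extend to a bounded $\alpha$-th moment, $\alpha\in(1,2]$. Under a conditional moment bound, we show that heavy tails and mixing instead contribute additively.

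## 1 Introduction

The complexity of smooth convex optimization with independent samples is well understood. If the objective is $L$-smooth, a solution lies within distance $R$, and the stochastic gradient has variance $\sigma^2$, then $\mathcal O(\sqrt{LR^2/\varepsilon}+\sigma^2R^2/\varepsilon^2)$ oracle calls suffice (Lan, 2012). The first term is the cost of deterministic acceleration, and the second is the cost of estimation.

In reinforcement learning and random-walk optimization, samples come from a *Markov chain*. For a chain with mixing time $\tau$, Solodkin et al. (2024) obtained the complexity
$$\widetilde{\mathcal O}\left(\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\tau\sigma^2R^2}{\varepsilon^2}\right),\tag{1}$$
whose first term is unaffected by the dependence. Their noise is bounded by $\sigma$ at every state, and they point out that the literature had not managed to avoid this requirement. Podzorova et al. (2026) proved (1) with high probability under a *conditional* variance bound, and asked for an extension to moments of order $\alpha<2$.

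A conditional bound is still a worst-case requirement over states. For a chain that stays in place with probability at least $1/2$, it forces the noise to be at most $\sqrt2\,\sigma$ at every state. The counterpart of the classical assumption is a bound on the variance *under the stationary distribution alone*. This leads to the following question:

*What is the oracle complexity of smooth convex optimization under Markovian stochasticity when the noise is controlled only under the stationary distribution?*

**Our contributions.** We answer this question up to logarithmic factors. The answer differs from (1).

1. We prove a **lower bound for all randomized algorithms** in which the mixing time enters the acceleration term. The factor is $\sqrt\tau$ for convex $L$-smooth losses, up to a logarithm. It is $\tau$ for unrestricted losses and every $\sigma>0$.
2. We give a **matching high-probability upper bound** for every smoothness constant of the losses and every moment order $\alpha\in(1,2]$.
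3. We extend (1) to **conditional moments of order $\alpha<2$**. There the mixing time does not multiply the heavy-tailed term, whereas under stationary moments it must.

## 2 Related Works

**Markovian stochasticity.** Duchi et al. (2012) obtained optimal rates for non-smooth problems. Dorfman and Levy (2022) brought multilevel Monte Carlo (MLMC) batching to this setting, and Beznosikov et al. (2023) combined it with acceleration. Table 1 lists the accelerated bounds closest to ours.

Several papers work with stationary moments. Solodkin et al. (2024) do so for a non-accelerated method for variational inequalities, with $\tau^2$ in the statistical term. Sarkar et al. (2026) find the optimal statistical term for Polyak–Łojasiewicz objectives. Tyurin et al. (2026) give an accelerated bound under polynomial mixing, in which a mixing factor multiplies the entire i.i.d. complexity. None of these results determines whether the mixing time has to enter the acceleration term.

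Table 1: Oracle complexities for convex problems, up to logarithms. Here $\kappa=LR^2/\varepsilon$, $\varrho=\sigma R/\varepsilon$ and $\alpha'=\alpha/(\alpha-1)$.

| Reference | Noise bound | Sample losses | Complexity |
|---|---|---|---|
| Beznosikov et al. (2023)⁽¹⁾ | uniform | arbitrary | $\tau\sqrt\kappa+\tau\varrho^2$ |
| Solodkin et al. (2024) | uniform | arbitrary | $\sqrt\kappa+\tau\varrho^2$ |
| Podzorova et al. (2026) | conditional variance | arbitrary | $\sqrt\kappa+\tau\varrho^2$ |
| **Theorem 4** | conditional $\alpha$-moment | arbitrary | $\sqrt\kappa+\varrho^{\alpha'}+\tau\varrho^2$ |
| **Theorem 1** (tight) | stationary $\alpha$-moment | convex, $L$-smooth | $\tau+\sqrt{\tau\kappa}+\tau\varrho^{\alpha'}$ |
| **Theorem 1** (tight) | stationary $\alpha$-moment | arbitrary | $\tau\sqrt\kappa+\tau\varrho^{\alpha'}$ |

⁽¹⁾ The convex version, as reported by Podzorova et al. (2026).

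**Lower bounds.** Mixing or hitting times multiply the optimization term in the lower bounds of Bresler et al. (2020), Even (2023) and Beznosikov et al. (2023). Those constructions do not keep the variance small, so they do not separate the two terms of (1). Attia and Koren (2021) showed that Nesterov's method can amplify perturbations exponentially, which is the intuition behind our construction. We use residual polynomials (Nemirovsky, 1992) and random rotations (Woodworth and Srebro, 2016). Our reduction to span algorithms with Gaussian starting vectors is close in spirit to that of Chewi et al. (2023).

**High-probability convergence.** Our algorithm is assembled from known tools: clipping (Gorbunov et al., 2020; Sadiev et al., 2023), the metric median (Nemirovski and Yudin, 1983), and the accelerated proximal extragradient scheme (Monteiro and Svaiter, 2013). Geometrically increasing regularization is due to Allen-Zhu (2018), and Davis et al. (2021) combined it with medians. Even (2023) exploited the fact that SGD on smooth strongly convex losses contracts along every sequence of samples.

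## 3 Preliminaries

**Notation.** Vector norms are Euclidean, and matrix norms are operator norms. We write $\Pi_W$ for the projection onto a closed convex set $W$, and $\operatorname{clip}(u,c)=cu/\max\{c,\|u\|\}$. Constants may depend on $\alpha$, and $\alpha'=\alpha/(\alpha-1)$. A tilde hides powers of logarithms of $\tau$, $1/\delta$, $LR^2/\varepsilon$, $\sigma R/\varepsilon$ and $\varepsilon/(\sigma R)$.

**Problem.** We consider
$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E_{\xi\sim\pi}[f(x,\xi)]\},$$
and denote the noise by $h(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$.

At time $t=1,2,\dots$, an algorithm chooses $x_t$ as a measurable function of the previous answers and of a random seed independent of the chain. It then receives $f(x_t,\xi_t)$ and $\nabla f(x_t,\xi_t)$. Each transition counts as one oracle call, even if the answer is ignored. Otherwise the dependence could be removed for free. After $N$ calls, the algorithm outputs a point $\hat x$. It may know all constants in the following assumptions.

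**Assumption 1 (Objective).** The function $f$ is convex and $L$-smooth. It attains its minimum $f^*$ at a point $x^*$ within distance $R$ of the given starting point $x^0$.

**Assumption 2 (Uniform geometric mixing).** The chain $(\xi_t)_{t\ge0}$ has kernel $Q$, invariant distribution $\pi$ and an arbitrary initial distribution. For an integer $\tau\ge1$, all states $\xi$ and all $t\ge0$,
$$\|Q^t(\xi,\cdot)-\pi\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}.$$

**Assumption 3 (Stationary moment).** For some $\alpha\in(1,2]$ and all $x\in\mathbb R^d$,
$$\mathbb E_\pi h(x,\xi)=0,\qquad \mathbb E_\pi\|h(x,\xi)\|^\alpha\le\sigma^\alpha.$$

**Assumption 4 (Sample losses).** Every $f(\cdot,\xi)$ is convex and $H$-smooth, where $H\ge L$. The value $H=\infty$ means that this assumption is dropped.

Let $N^*(\varepsilon,\delta)$ be the least $N$ such that, in every dimension, some algorithm with $N$ calls satisfies $\mathbb P(f(\hat x)-f^*\le\varepsilon)\ge1-\delta$ on all instances obeying Assumptions 1–4.

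For comparison, we also consider the $\alpha$-moment version of the condition used by Podzorova et al. (2026).

**Assumption 5 (Conditional moment).** For some $\alpha\in(1,2]$, all $x$ and all states $\xi$, we have $\mathbb E_\pi h(x,\cdot)=0$ and $\int\|h(x,\xi')\|^\alpha Q(\xi,d\xi')\le\sigma^\alpha$.

## 4 Main Results

**Theorem 1 (Minimax complexity).** *Let $\sigma>0$, $0<\varepsilon\le LR^2/4$, $0<\delta\le1/4$, and $\bar H=\min\{H,\tau L\}$. Then*
$$N^*(\varepsilon,\delta)=\widetilde\Theta\left(\tau+\sqrt{\frac{\tau\bar HR^2}{\varepsilon}}+\tau\left(\frac{\sigma R}{\varepsilon}\right)^{\alpha'}\right).$$

For example, take $\alpha=2$, $L=R=1$ and $\sigma=\varepsilon=\tau^{-2}$. Under a conditional variance bound, (1) gives $\widetilde{\mathcal O}(\tau)$ calls. Under a stationary bound, the complexity is $\widetilde\Theta(\tau^{3/2})$ when $H=L$, and $\widetilde\Theta(\tau^2)$ when $H=\infty$.

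### Lower bound under stationary variance: theoretical guarantees and key ideas

**Theorem 2.** *Let $L,R,\sigma,\varepsilon>0$, and let $N\ge\tau$ be an integer. Suppose that one of the following holds:*

*(i) $L\le H<\infty$ and, with $\ell=\ln(4+288H\varepsilon/\sigma^2)$,*
$$N\le\frac1{900}\min\left\{\sqrt{\frac{\tau HR^2}{\ell\varepsilon}},\ \frac\tau\ell\sqrt{\frac{LR^2}{\varepsilon}}\right\};$$

*(ii) $H=\infty$ and $N\le\frac{\tau}{360}\sqrt{LR^2/\varepsilon}$.*

*Then there is a dimension $d$ in which every algorithm with $N$ calls satisfies*
$$\mathbb P\big(f(\hat x)-f^*\ge2\varepsilon\big)\ge\tfrac34$$
*on some instance obeying Assumptions 1–4 with $\alpha=2$. In this instance the chain is reversible and starts from $\pi$, and the losses are smooth and convex with a common minimizer. In case (i), $d$ is polynomial in $N$, $HR^2/\varepsilon$ and $H\varepsilon/\sigma^2$.*

*Remark 1.* If $\sigma=0$ and the chain starts from $\pi$, the oracle is almost surely exact along the trajectory of Nesterov's method. Then $\mathcal O(\sqrt{LR^2/\varepsilon})$ calls suffice. By case (ii), every positive variance multiplies this cost by a factor of order $\tau$.

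**Proof sketch.** We use a least-squares problem with a Huber cutoff. All noise lies in one block, with mean curvature $\lambda_0$, and is confined to a small random subspace that persists for about $\tau$ steps. A fixed point has a tiny component in this subspace, so the stationary variance is tiny. The iterates, however, are built from gradients that carry this subspace, and they can become aligned with it.

We attach a residual polynomial $\phi$ with $\phi(0)=1$ to the output of the algorithm. As usual, the noiseless blocks force $\phi$ to be small at their curvatures. The new step is that the noisy block controls $\phi$ on a *complex disc* of radius $4\lambda_0$, up to a factor $\exp(\mathcal O(N\ell/\tau+N\lambda_0/H))$.

For $\lambda_0\lesssim H\ell/\tau$, a contour integral then shows that $\phi$ is no more effective than a polynomial of degree $m\approx N\ell/\tau$, although its degree may be $N$. Such a polynomial leaves an error of order $\lambda_0R^2/m^2$. The proof is in Appendix C.

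### Accelerated proximal method under stationary moments: theoretical guarantees and key ideas

To *wait* $n$ steps means to make $n$ calls and ignore the answers. Each occurrence of $\nabla f(\cdot,\xi)$ below is a new call. The median $\operatorname{med}(w_1,\dots,w_M)$ is a point $w_i$ that minimizes the radius of the smallest ball centered at $w_i$ containing more than half of the points. We use two estimators.

- $\mathrm{Center}(x)$ repeats the following $M$ times: wait $2\tau$ steps and evaluate $\nabla f(x,\xi)$. It returns the median of the results.
- $\mathrm{Sample}(x)$ waits $\tau\lceil\log_4K\rceil$ steps and returns $\nabla f(x,\xi)$.

> **Algorithm 1** Accelerated proximal method with clipping
>
> **Parameters:** iterations $K$, repetitions $M$, proximal weight $\Lambda$, clipping level $c$.
>
> **Initialization:** $v^0=x^0$ and $\mathcal B=\{v:\|v-x^0\|\le R\}$.
>
> **for** $k=1,\dots,K$ **do**
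> 1. $y^k=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}v^{k-1}$
> 2. $x^k=\mathrm{Prox}(y^k)$
> 3. $\bar g^k=\mathrm{Center}(x^k)$, then $\tilde g^{k,i}=\mathrm{Sample}(x^k)$ for $i=1,\dots,M$
> 4. $g^k=\bar g^k+\frac1M\sum_{i=1}^M\operatorname{clip}(\tilde g^{k,i}-\bar g^k,c)$
> 5. $v^k=\Pi_{\mathcal B}\big(v^{k-1}-\frac{k}{4\Lambda}g^k\big)$
>
> **return** $x^K$

> **Algorithm 2** $\mathrm{Prox}(y)$
>
> **if** $H>\tau L$, **return** $y-\mathrm{Center}(y)/\Lambda$.
>
> Otherwise set $y_1=y$ and $J=\lceil\log_2(2\tau)\rceil$.
>
> **for** $j=1,\dots,J$ **do**
> 1. Set $\Lambda_j=2^{j-1}\Lambda$ and $T_j=\lceil(1+H/\Lambda_j)\ln(27J)\rceil$.
> 2. Make $M$ runs. In each, wait $2\tau$ steps, start from $w=y_j$, and perform $T_j$ consecutive updates
> $$w\leftarrow w-\frac{\nabla f(w,\xi)+\Lambda_j(w-y_j)}{H+\Lambda_j}.$$
> 3. Let $u_j$ be the median of the $M$ endpoints, and set $y_{j+1}=(y_j+u_j)/2$.
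>
> **return** $u_J$

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. With $J=\lceil\log_2(2\tau)\rceil$ and $\bar H=\min\{H,\tau L\}$, choose*
$$K=\left\lceil\max\left\{2,\ 9\sqrt{\frac{\bar HR^2}{\tau\varepsilon}},\ \left(\frac{11520\,\sigma R}{\varepsilon}\right)^{\alpha'},\ 128\left(\frac{108J\sigma R}{\varepsilon}\right)^2\right\}\right\rceil,\qquad M=\left\lceil4\ln\frac{3KJ}{\delta}\right\rceil,$$
$$\Lambda=\frac{\varepsilon K^2}{16R^2},\qquad c=\frac{\varepsilon K}{120R}.\tag{2}$$
*Then Algorithm 1 makes $\mathcal O(\tau K\ln(\tau K)\ln(\tau K/\delta))$ calls, and $f(x^K)-f^*\le\varepsilon$ with probability at least $1-\delta$.*

**Proof sketch.** A stationary moment bound says nothing about the noise at a point that depends on recent states. We therefore use no momentum within a mixing window. Gradient steps on smooth convex losses are nonexpansive, so their error involves the noise only at the exact proximal point. That point is determined before the window begins.

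About $\tau$ such steps solve a proximal problem with weight $\Lambda\approx H/\tau$. Acceleration across windows then takes $\sqrt{\Lambda R^2/\varepsilon}$ iterations, which amounts to $\sqrt{\tau HR^2/\varepsilon}$ calls. The doubling stages turn a small distance to the proximal point into a small gradient residual. Step 3 of Algorithm 1 supplies a nearly unbiased gradient for the momentum update. The proof is in Appendix D.

### Heavy tails under conditional moments

Under Assumption 5 no waiting is needed, and the statistical term improves as well.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 5 hold. Then a variant of Algorithm 1 with MLMC batching reaches accuracy $\varepsilon$, with probability at least $1-\delta$, within*
$$\widetilde{\mathcal O}\left(1+\sqrt{\frac{LR^2}{\varepsilon}}+\left(\frac{\sigma R}{\varepsilon}\right)^{\alpha'}+\frac{\tau\sigma^2R^2}{\varepsilon^2}\right)$$
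*oracle calls.*

For $\alpha<2$, the leading term as $\varepsilon\to0$ is free of $\tau$. The reason is that the noise splits into a heavy-tailed martingale difference and a bounded function of the chain, and mixing affects only the latter. The proof is in Appendix E.

## 5 Conclusion

We determined the oracle complexity of smooth convex optimization under Markovian stochasticity with stationary moment bounds, up to logarithmic factors. In particular, the rate (1) fails if the state-by-state noise assumptions of earlier work are replaced by the classical variance bound. Smooth convex losses reduce the resulting slowdown from $\tau$ to $\sqrt\tau$, and no further.

We have not determined the exact logarithmic factors, and our method needs to know $\tau$. Our lower bound concerns one query per sample, so it does not cover methods that store losses and evaluate them again. The case of smooth non-convex losses with a convex mean also remains open.

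## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*.

Attia, A. and Koren, T. (2021). Algorithmic instabilities of accelerated gradient descent. *arXiv:2102.02167*.

Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. (2023). First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*.

Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P., and Wu, X. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *arXiv:2006.08916*.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.

Davis, D., Drusvyatskiy, D., Xiao, L., and Zhang, J. (2021). From low probability to high confidence in stochastic convex optimization. *JMLR*, 22(49):1–38.

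Dorfman, R. and Levy, K. Y. (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.

Duchi, J. C., Agarwal, A., Johansson, M., and Jordan, M. I. (2012). Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578.

Even, M. (2023). Stochastic gradient descent under Markovian sampling schemes. *ICML*.

Gorbunov, E., Danilova, M., and Gasnikov, A. (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397.

Monteiro, R. D. C. and Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

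Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175.

Podzorova, P., Spitsyn, N., Chezhegov, S., and Beznosikov, A. (2026). High-probability convergence of gradient methods under Markovian stochasticity. *NeurIPS*.

Sadiev, A., Danilova, M., Gorbunov, E., Horváth, S., Gidel, G., Dvurechensky, P., Gasnikov, A., and Richtárik, P. (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*.

Sarkar, D., Chakrabartty, A., and Aggarwal, V. (2026). High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. *arXiv:2606.26316*.

Solodkin, V., Veprikov, A., and Beznosikov, A. (2024). Methods for optimization problems with Markovian stochasticity and non-Euclidean geometry. *arXiv:2408.01848*.

Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. (2026). LongTails: Automated research in optimization. *arXiv:2611.13872*.

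Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A Additional Notation

Auxiliary symbols in Appendices C, D and E are local to each appendix. For $u\ge0$, put $\chi(u)=\min\{u,u^2\}$. This function is nondecreasing and satisfies
$$\chi(u)\le u^\alpha,\qquad\chi(u+u')\le2\chi(u)+2\chi(u').$$

We use two standard facts.

- If $F$ is convex and $H$-smooth, then $w\mapsto w-\nabla F(w)/H$ is nonexpansive. This follows from co-coercivity of the gradient.
- For martingale differences $d_t$ in a Hilbert space and $\alpha\in(1,2]$, the inequality of Burkholder (1988) gives
$$\mathbb E\Big\|\sum_td_t\Big\|^\alpha\le C_\alpha\,\mathbb E\Big(\sum_t\|d_t\|^2\Big)^{\alpha/2}\le C_\alpha\sum_t\mathbb E\|d_t\|^\alpha.\tag{3}$$

## B Technical lemmas

### B.1 Lower bound lemmas

**Lemma 1 (Projection lemma).** *Let $q\ge2$ and $r\ge1$ be integers, and let $P$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^{qr}$. For a fixed subspace $W$ of dimension at most $\nu$,*
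$$\mathbb P\big(\|\Pi_W(qP-I)\Pi_W\|>\eta\big)\le\frac{2\nu^2}{r\eta^2}.$$

*Proof.* Put $n=qr$, and extend an orthonormal basis of $W$ to one of $\mathbb R^n$. The entry $P_{11}$ has law $\mathrm{Beta}(r/2,(n-r)/2)$, with mean $1/q$ and variance at most $2/(qn)$. Since $\sum_jP_{1j}^2=P_{11}$, symmetry gives $\mathbb EP_{12}^2\le1/(q(n-1))\le2/(qn)$.

Hence every entry of $qP-I$ has second moment at most $2/r$. Apply Markov's inequality to the squared Frobenius norm of $\Pi_W(qP-I)\Pi_W$. □

**Lemma 2 (Interpolation lemma).** *Let $\mu>0$, $\lambda_k=\mu(2k-1)^2$ for $k\ge1$, and $\lambda_0=4m^2\mu$. For every real polynomial $\phi$ and every $\Gamma>1$,*
$$|\phi(0)|\le\Big(2\sum_{k=1}^m\phi(\lambda_k)^2\Big)^{1/2}+(\Gamma-1)^{-m}\max_{z\in\mathbb C,\ |z|=\Gamma\lambda_0}|\phi(z)|.$$

*Proof.* In this proof, $\pi$ is the usual constant. Let $W(z)=\prod_{k=1}^m(1-z/\lambda_k)$. The residue theorem gives
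$$\frac1{2\pi i}\oint_{|z|=\Gamma\lambda_0}\frac{\phi(z)}{zW(z)}\,dz=\phi(0)+\sum_{k=1}^m\frac{\phi(\lambda_k)}{\lambda_kW'(\lambda_k)}.$$
On the circle, $|W(z)|\ge(\Gamma-1)^m$, because $\lambda_k\le\lambda_0$ for $k\le m$. Moreover,
$$|\lambda_kW'(\lambda_k)|=\prod_{1\le j\le m,\ j\ne k}\Big|1-\frac{\lambda_k}{\lambda_j}\Big|\ge\prod_{j\ge1,\ j\ne k}\Big|1-\frac{\lambda_k}{\lambda_j}\Big|=\frac{\pi(2k-1)}4.$$
The last equality follows by differentiating $\cos(\pi u/2)=\prod_{j\ge1}(1-u^2/(2j-1)^2)$ at $u=2k-1$. The claim now follows from the Cauchy–Schwarz inequality and $\sum_{k\ge1}16/(\pi^2(2k-1)^2)=2$. □

### B.2 Upper bound lemmas

**Lemma 3 (Median lemma).** *Let $p$ and $r$ be fixed. Suppose that each of $w_1,\dots,w_M$ lies within distance $r$ of $p$ with probability at least $7/8$, conditionally on the preceding ones. Then $\|\operatorname{med}(w_1,\dots,w_M)-p\|\le3r$ with probability at least $1-e^{-M/4}$.*

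*Proof.* Call a point good if it lies within distance $r$ of $p$. By the Azuma–Hoeffding inequality, more than half of the points are good, except with probability $e^{-2(3/8)^2M}\le e^{-M/4}$.

In that case, the ball of radius $2r$ around any good point contains a majority of the points. So does the ball of radius $2r$ around the median, which therefore contains a good point. □

**Lemma 4 (Clipping lemma).** *Let $G$ and $\bar g$ be fixed vectors with $\|\bar g-G\|\le c/2$. For a random vector $\tilde g$, put $\Omega=\bar g+\operatorname{clip}(\tilde g-\bar g,c)-G$. Then $\|\Omega\|\le3c/2$. If, in addition,*
$$\mathbb E\chi\big(\|\tilde g-G\|/c\big)\le\frac1K,\qquad\|\mathbb E\tilde g-G\|\le\frac cK,\tag{4}$$
*then $\|\mathbb E\Omega\|\le3c/K$ and $\mathbb E\|\Omega\|^2\le3c^2/(2K)$.*

*Proof.* The vector $\Omega+G$ is the projection of $\tilde g$ onto the ball of radius $c$ around $\bar g$. This ball contains the ball of radius $c/2$ around $G$.

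Put $u=\|\tilde g-G\|/c$. Then $\|\Omega\|\le c\min\{u,3/2\}$, and so $\|\Omega\|^2\le\frac32c^2\chi(u)$. The projection moves $\tilde g$ only if $u>1/2$, and then by at most $cu\le2c\chi(u)$. Taking expectations proves the claim. □

## C Lower Bound under Stationary Variance

### C.1 The hard instance

Fix integers $m,s\ge1$ and $a,b\ge2$. Put $D=a\cdot b\cdot s$ and $d=(m+1)D$. Split $y\in\mathbb R^d$ into blocks $y^{(0)},\dots,y^{(m)}\in\mathbb R^D$.

Let $\mu=144\varepsilon/R^2$, and take $\lambda_0,\dots,\lambda_m$ as in Lemma 2. Fix a vector $y^*$ whose blocks have norms
$$r_0=\frac R2,\qquad r_k=\frac{R}{2(2k-1)}\quad(1\le k\le m).$$
Since $\sum_k(2k-1)^{-2}<2$, we have $\|y^*\|\le R$. Also,
$$\lambda_kr_k^2=\mu R^2/4\quad(1\le k\le m),\qquad\lambda_0r_0^2\ge\mu R^2.\tag{5}$$

**The chain.** A state is a pair $\xi=(P,S)$ of orthogonal projections in $\mathbb R^D$, of ranks $bs$ and $s$, with $\operatorname{range}S\subset\operatorname{range}P$. Under $\pi$, the projection $P$ is uniform, and $S$ is uniform given $P$. Thus $\mathbb E_\pi P=I/a$ and $\mathbb E_\pi[S\mid P]=P/b$.

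At each transition, $P$ is redrawn uniformly with probability $\theta=1-4^{-1/\tau}$ and is kept otherwise. Then $S$ is redrawn uniformly given $P$.

This chain is reversible with respect to $\pi$. Conditionally on $P$ having been redrawn, the state has law $\pi$. Therefore $\|Q^t(\xi,\cdot)-\pi\|_{\rm TV}\le(1-\theta)^t=4^{-t/\tau}$, which gives Assumption 2. We take $\xi_0\sim\pi$.

**The losses.** Define the block diagonal matrices
$$A=\operatorname{diag}(\lambda_0I,\lambda_1I,\dots,\lambda_mI),\qquad A_\xi=\operatorname{diag}\big(\lambda_0(I-P+bS),\lambda_1I,\dots,\lambda_mI\big).$$
They satisfy $\mathbb E_\pi A_\xi=A\preceq\lambda_0I$ and $0\preceq A_\xi\preceq b\lambda_0I$.

Put $c_0=\sqrt{8\varepsilon}$. Let $\psi(q)=q/2$ for $0\le q\le c_0^2$, and $\psi(q)=c_0\sqrt q-c_0^2/2$ for $q>c_0^2$. Set
$$F(y,\xi)=\psi\big(\langle y-y^*,A_\xi(y-y^*)\rangle\big),\qquad F(y)=\mathbb E_\pi F(y,\xi).$$
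All these functions attain their minimum value $0$ at $y^*$.

**Lemma 5 (Instance lemma).** *The following statements hold.*

*(a) Each $F(\cdot,\xi)$ is convex and $b\lambda_0$-smooth. The function $F$ is convex and $\lambda_0$-smooth, and $\nabla F=\mathbb E_\pi\nabla F(\cdot,\xi)$.*

*(b) For all $y\in\mathbb R^d$, we have $\mathbb E_\pi\|\nabla F(y,\xi)-\nabla F(y)\|^2\le144\,\varepsilon b\lambda_0/a$.*

*(c) If $\langle y-y^*,A(y-y^*)\rangle\ge8\varepsilon$, then $F(y)\ge2\varepsilon$.*

*Proof.* Write $v=y-y^*$, $B=A^{1/2}$ and $B_\xi=A_\xi^{1/2}$.

(a) The function $u\mapsto\psi(\|u\|^2)$ is convex and $1$-smooth, with gradient $\operatorname{clip}(u,c_0)$. Hence $\nabla F(y,\xi)=B_\xi\operatorname{clip}(B_\xi v,c_0)$, and
$$0\le F(y+w,\xi)-F(y,\xi)-\langle\nabla F(y,\xi),w\rangle\le\tfrac12\langle w,A_\xi w\rangle.$$
This inequality and its expectation under $\pi$ prove (a).

(b) The matrix $B_\xi-B$ equals $\sqrt{\lambda_0}(\sqrt b\,S-P)$ on block $0$ and vanishes elsewhere. Since $(\sqrt b\,S-P)^2\preceq bS+P$,
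$$\mathbb E_\pi\|(B_\xi-B)w\|^2\le\frac2a\|Bw\|^2\qquad\text{for all }w.\tag{6}$$
With $n=\max\{c_0,\|u\|\}$ and $n'=\max\{c_0,\|u'\|\}$, the identity $\frac{u'}{n'}-\frac un=\frac{u'-u}n+\frac{u'(n-n')}{nn'}$ gives
$$\|\operatorname{clip}(u',c_0)-\operatorname{clip}(u,c_0)\|\le\frac{2c_0\|u'-u\|}{\max\{c_0,\|u\|\}}.\tag{7}$$
Now decompose
$$\nabla F(y,\xi)-B\operatorname{clip}(Bv,c_0)=B_\xi\big(\operatorname{clip}(B_\xi v,c_0)-\operatorname{clip}(Bv,c_0)\big)+(B_\xi-B)\operatorname{clip}(Bv,c_0).$$
By (6) and (7), the two terms have $L^2(\pi)$ norms at most $2c_0\sqrt{2b\lambda_0/a}$ and $c_0\sqrt{2\lambda_0/a}$. The variance is at most the mean squared distance from any fixed vector. It is therefore at most $18c_0^2b\lambda_0/a=144\,\varepsilon b\lambda_0/a$.

(c) Put $q=\langle v,Av\rangle$ and $\vartheta=1-\lambda_0\|Pv^{(0)}\|^2/q\in[0,1]$. Then $\langle v,A_\xi v\rangle\ge\vartheta q$ and $\mathbb E_\pi\vartheta\ge1-1/a\ge1/2$. The function $\psi$ is concave and nondecreasing with $\psi(0)=0$. Thus $F(y)\ge\mathbb E_\pi[\vartheta]\,\psi(q)\ge2\varepsilon$. □

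### C.2 Reduction to span algorithms

Let $U$ be a uniformly random orthogonal $d\times d$ matrix, independent of the chain and of the seed. Run an arbitrary algorithm with $x^0=0$ on
$$f(x,\xi)=F(U^\top x,\xi).$$
Denote its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}$, and put $y_t=U^\top x_t$.

**Lemma 6 (Span lemma).** *Let $d>2N+1$. On an enlarged probability space, there are vectors $\gamma_1,\dots,\gamma_{N+1}\in\mathbb R^d$ with the following properties.*

*(a) For every $t\le N+1$,*
$$y_t\in\operatorname{span}\{\gamma_1,\dots,\gamma_t,\nabla F(y_1,\xi_1),\dots,\nabla F(y_{t-1},\xi_{t-1})\}.$$

*(b) Consider the sequence $\xi_0,\gamma_1,y_1,\xi_1,\gamma_2,y_2,\xi_2,\dots$. Conditionally on all earlier terms, each $\gamma_t$ is standard Gaussian, and each $\xi_t$ with $t\ge1$ has law $Q(\xi_{t-1},\cdot)$.*

*Proof.* We reveal the seed and $\xi_0$ at the start, and reveal $U$ gradually. We maintain a subspace $\mathcal K$, initially $\{0\}$, on which $U$ is known. The inductive claim is that, given everything revealed, $U$ is uniform among the orthogonal maps with this restriction, and all previous oracle answers are known.

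At time $t$, the point $x_t$ is therefore known. Choose a unit vector $e\perp U\mathcal K$ such that $x_t\in U\mathcal K+\operatorname{span}\{e\}$. Conditionally on the revealed information, $w=U^\top e$ is uniform on the unit sphere of $\mathcal K^\perp$.

Independently draw a standard Gaussian vector $\gamma'$ in $\mathcal K$, and a scalar $\rho$ distributed as the norm of a standard Gaussian vector in $\mathcal K^\perp$. Then $\gamma_t=\gamma'+\rho w$ is conditionally standard Gaussian. Reveal it and add it to $\mathcal K$. Now $y_t$ is known and belongs to $\mathcal K$. The only new information about $U$ is $Uw=e$, so $U$ remains uniform on the new orthogonal complement.

If $t\le N$, reveal $\xi_t$. The chain is independent of $U$, of the seed and of the auxiliary randomness. Hence $\xi_t$ has conditional law $Q(\xi_{t-1},\cdot)$, and it does not change the conditional law of $U$.

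Finally, add the known vector $\nabla F(y_t,\xi_t)$ to $\mathcal K$ and reveal its image under $U$. This again leaves $U$ uniform on the complement. The oracle answer $\big(F(y_t,\xi_t),\,U\nabla F(y_t,\xi_t)\big)$ is now known, which completes the induction. □

### C.3 Growth of the residual polynomial

Put $\nu=2N+2$, $\eta=1/(2\nu)$ and $s=8(16\nu^5+m\nu)$.

**Lemma 7 (Growth lemma).** *Let $N\ge\tau$, $\Gamma>1$ and $v=y^*-y_{N+1}$. With probability at least $3/4$, there is a real polynomial $\phi$ with $\phi(0)=1$ such that*
$$\|v^{(k)}\|^2\ge\tfrac12r_k^2\,\phi(\lambda_k)^2\qquad(1\le k\le m),\tag{8}$$
$$\max_{|z|\le\Gamma\lambda_0}|\phi(z)|^2\le2\,(2a)^{13N/\tau}\exp\left(\frac{2N(\Gamma+1)^2}{b}\right)\frac{\|v^{(0)}\|^2}{r_0^2}.\tag{9}$$

*Proof.* **Step 1: Attaching polynomials.** We build a real linear space $\mathcal V$ of pairs $(u,\varphi)$, where $u\in\mathbb R^d$ and $\varphi$ is a real polynomial in $z$. Initially $\mathcal V$ is spanned by $(y^*,1)$. At time $t$, we do the following:

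1. Add $(\gamma_t,0)$ to the generators.
2. Select, by a fixed measurable rule, a pair $(v_t,\phi_t)\in\mathcal V$ with $v_t=y^*-y_t$ and $\phi_t(0)=1$.
3. If $t\le N$, let the chain move, and add $(A_{\xi_t}v_t,\,z\phi_t)$ to the generators.

The selection is possible by Lemma 6(a). Indeed, each $\nabla F(y_t,\xi_t)$ is a scalar multiple of $A_{\xi_t}v_t$, and the polynomials of all added generators vanish at $0$. We always have $\dim\mathcal V\le\nu$. We will take $\phi=\phi_{N+1}$.

**Step 2: The noiseless blocks.** Fix $k\ge1$, and let $E_k=\operatorname{span}\{\gamma_1^{(k)},\dots,\gamma_{N+1}^{(k)}\}$. On block $k$, every $A_\xi$ is multiplication by $\lambda_k$. Induction on the generators therefore gives
$$u^{(k)}-\varphi(\lambda_k)\,y^{*(k)}\in E_k\qquad\text{for all }(u,\varphi)\in\mathcal V.$$
Hence $\|v^{(k)}\|\ge|\phi(\lambda_k)|\operatorname{dist}(y^{*(k)},E_k)$.

The vectors $\gamma_t$ are independent standard Gaussians, so $\mathbb E\|\Pi_{E_k}y^{*(k)}\|^2=(N+1)r_k^2/D$. By Markov's inequality, (8) holds for all $k$, except with probability at most $m\nu/s$.

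**Step 3: An invariant for the noisy block.** Let $P$ be the first component of the current state. Say that $\mathcal V$ is *$\Xi$-controlled* if
$$r_0^2|\varphi(z)|^2\le\Xi\,\|Pu^{(0)}\|^2\qquad\text{for all }(u,\varphi)\in\mathcal V\text{ and }|z|\le\Gamma\lambda_0.$$
Before $\xi_0$ is drawn, this holds with $P=I$ and $\Xi=1$.

We first describe the effect of adding a pair $(u',\varphi')$ while $P$ is fixed. Let $W=\{Pu^{(0)}:(u,\varphi)\in\mathcal V\}$ and $\zeta=Pu'^{(0)}$. Suppose that, for some $\omega\ge0$,
$$\|\Pi_W\zeta\|\le\eta\|\zeta\|,\qquad r_0^2|\varphi'(z)|^2\le\omega\,\Xi\|\zeta\|^2\quad(|z|\le\Gamma\lambda_0).\tag{10}$$
Here the prime is a label, not a derivative. For $(u,\varphi)\in\mathcal V$, $w=Pu^{(0)}$ and $\beta\in\mathbb R$, we obtain
$$r_0^2|\varphi(z)+\beta\varphi'(z)|^2\le\Xi(1+\omega)\big(\|w\|^2+\beta^2\|\zeta\|^2\big)\le\Xi\,\frac{1+\omega}{1-\eta}\,\|w+\beta\zeta\|^2.$$
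The first inequality is Cauchy–Schwarz, and the second uses $|\langle w,\zeta\rangle|\le\eta\|w\|\|\zeta\|$. Thus adding a pair that satisfies (10) multiplies $\Xi$ by at most $(1+\omega)/(1-\eta)$.

**Step 4: The three kinds of updates.** By Lemma 6(b), we may analyze each update conditionally on the current space $\mathcal V$. Each of the events below fails with conditional probability at most $2\nu^2/(s\eta^2)=8\nu^4/s$.

*Drawing a new $P$.* Apply Lemma 1 to the subspace $\{u^{(0)}:(u,\varphi)\in\mathcal V\}$. On the resulting event, all its vectors satisfy
$$\|P_{\rm new}u^{(0)}\|^2\ge\frac{\|u^{(0)}\|^2}{2a}\ge\frac{\|P_{\rm old}u^{(0)}\|^2}{2a}.$$
So $\Xi$ is multiplied by at most $2a$.

*Adding $(\gamma_t,0)$.* The vector $\zeta=P\gamma_t^{(0)}$ is isotropic in a space of dimension $bs$ that contains $W$. Hence $\mathbb E[\|\Pi_W\zeta\|^2/\|\zeta\|^2]\le\nu/s$. By Markov's inequality, (10) holds with $\omega=0$, except with probability at most $\nu/(s\eta^2)$.

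*Adding $(A_{\xi_t}v_t,z\phi_t)$.* Since $(v_t,\phi_t)\in\mathcal V$, we may equivalently add
$$(u',\varphi')=\big((A_{\xi_t}-\lambda_0I)v_t,\ (z-\lambda_0)\phi_t\big).$$
Write $\xi_t=(P,S)$ and $w=Pv_t^{(0)}\in W$. Then $\zeta=\lambda_0(bS-I)w$.

Given $P$ and the past, $S$ is uniform inside $\operatorname{range}P$. Lemma 1 provides the event $\|\Pi_W(bS-I)\Pi_W\|\le\eta$. On this event, $\|\Pi_W\zeta\|\le\eta\lambda_0\|w\|$ and $b\|Sw\|^2\ge\|w\|^2/2$. Consequently,
$$\|\zeta\|^2=\lambda_0^2\big(\|w\|^2+(b-2)\,b\|Sw\|^2\big)\ge\frac b2\lambda_0^2\|w\|^2\ge\lambda_0^2\|w\|^2.$$
This proves the first condition in (10). For $|z|\le\Gamma\lambda_0$, we also have
$$r_0^2|\varphi'(z)|^2\le(\Gamma+1)^2\lambda_0^2\,\Xi\|w\|^2\le\frac{2(\Gamma+1)^2}{b}\,\Xi\|\zeta\|^2.$$
Thus (10) holds with $\omega=2(\Gamma+1)^2/b$.

**Step 5: Combining the bounds.** There are at most $3N+2\le2\nu$ updates. The total failure probability in Steps 2 and 4 is therefore at most $(16\nu^5+m\nu)/s=1/8$.

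The number of redraws of $P$ has mean $N\theta\le N\ln4/\tau$. It exceeds $12N/\tau$ with probability at most $1/8$. Otherwise, $P$ is drawn at most $1+12N/\tau\le13N/\tau$ times, including the initial draw.

Since $(1-\eta)^{2N+1}\ge1/2$, with probability at least $3/4$ both (8) holds and the final space is $\Xi$-controlled with
$$\Xi=2(2a)^{13N/\tau}\exp\big(2N(\Gamma+1)^2/b\big).$$
Applying this to $(v,\phi)$ and using $\|Pv^{(0)}\|\le\|v^{(0)}\|$ gives (9). □

### C.4 Main theorem, lower bound

*Proof of Theorem 2.* **Step 1: A sufficient condition.** Suppose that the parameters satisfy
$$\frac{13N}{\tau}\ln(2a)+\frac{2N(\Gamma+1)^2}{b}\le2m\ln(\Gamma-1).\tag{11}$$
On the event of Lemma 7, put $X=\sum_{k=1}^m\phi(\lambda_k)^2$ and $Y=\|v^{(0)}\|^2/r_0^2$. Lemma 2, (9) and (11) give
$$1\le\sqrt{2X}+\sqrt{2Y}\le\tfrac32\sqrt{X+8Y}.$$
By (5) and (8),
$$\langle v,Av\rangle\ge\frac{\mu R^2}{8}(X+8Y)\ge\frac{\mu R^2}{18}=8\varepsilon.$$
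Lemma 5(c) now yields $f(\hat x)-f^*\ge2\varepsilon$. This event has probability at least $3/4$ when $U$ is random, and hence for some fixed $U$.

By Lemma 5, it remains to choose parameters that satisfy (11) and
$$\lambda_0=\frac{576m^2\varepsilon}{R^2}\le L,\qquad b\lambda_0\le H,\qquad\frac{144\,\varepsilon b\lambda_0}{a}\le\sigma^2.\tag{12}$$

**Step 2: Case (i).** Take
$$\Gamma=4,\qquad m=\left\lceil\frac{13N\ell}{\tau}\right\rceil,\qquad a=2+\left\lfloor\frac{144H\varepsilon}{\sigma^2}\right\rfloor,\qquad b=\left\lfloor\frac H{\lambda_0}\right\rfloor.$$
Since $N\ell/\tau\ge1$, we have $m\le14N\ell/\tau$. The second bound on $N$ gives
$$\lambda_0\le\frac{576\cdot14^2}{900^2}L\le\frac L2.$$
Hence $b\ge2$, $b\ge H/(2\lambda_0)$, and (12) holds.

Since $\ln(2a)\le\ell$, the first term in (11) is at most $m$. By the first bound on $N$, the second term satisfies
$$\frac{50N}b\le\frac{57600\,Nm^2\varepsilon}{HR^2}\le m\cdot\frac{806400\,N^2\ell\varepsilon}{\tau HR^2}\le m.$$
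As $\ln3>1$, condition (11) follows. The polynomial bound on $d$ is immediate from the values of $m$, $a$, $b$ and $s$.

**Step 3: Case (ii).** Take $m=\lceil14N/\tau\rceil\le15N/\tau$, so that $\lambda_0\le(576\cdot15^2/360^2)L=L$. For an integer $\Gamma\ge4$, set
$$b=2N(\Gamma+1)^2,\qquad a=2+\lfloor144\,\varepsilon b\lambda_0/\sigma^2\rfloor.$$
Then (12) holds. As $\Gamma\to\infty$ with the problem parameters fixed, the left side of (11) equals $(26N/\tau)\ln\Gamma+\mathcal O(1)$. The right side is at least $(28N/\tau)\ln(\Gamma-1)$. Thus (11) holds for large $\Gamma$. □

### C.5 The statistical term

The remaining terms follow from a standard two-point argument; see Sarkar et al. (2026) for a related bound.

**Lemma 8.** *If $\sigma>0$, $\varepsilon\le LR^2/4$ and $\delta\le1/4$, then*
$$N^*(\varepsilon,\delta)\ge\tau\max\left\{1,\left(\frac{\sigma R}{8\varepsilon}\right)^{\alpha'}\right\}\log_4\frac1{2\delta}.$$

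*Proof.* Let $d=1$, $x^0=0$, $\mu=4\varepsilon/R^2\le L$ and $p=\min\{1,(2\mu R/\sigma)^{\alpha'}\}$. Use the states $\{0,1\}$ with $\pi(1)=p$. The chain starts at $0$. At each step it is redrawn from $\pi$ with probability $\theta=1-4^{-1/\tau}$, and otherwise stays in place. Consider
$$f_\pm(x,\xi)=\frac\mu2x^2\mp\frac{\mu R}p\,\xi x.$$
The noise vanishes under $\pi$ if $p=1$. Otherwise, its $\alpha$-th moment is at most $2(\mu R)^\alpha p^{1-\alpha}\le\sigma^\alpha$. The minimizers are $\pm R$, and the two sets of $\varepsilon$-solutions are disjoint.

With probability $(1-\theta p)^N\ge4^{-pN/\tau}$, the chain stays at $0$, and the two oracles give the same answers. For one of the signs, the failure probability is therefore at least $\frac12\,4^{-pN/\tau}$. Requiring this to be at most $\delta$ proves the claim. □

## D Accelerated Proximal Method under Stationary Moments

Call $x$ a *$\Delta$-proximal point for $y$* if
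$$\|\nabla f(x)-\Lambda(y-x)\|\le\tfrac14\|\nabla f(x)\|+\Delta.$$
With $G=\nabla f(x)$, this implies
$$\Lambda\langle G,y-x\rangle\ge\tfrac34\|G\|^2-\Delta\|G\|\ge\tfrac12\|G\|^2-\Delta^2.\tag{13}$$

### D.1 Descent lemma

In Algorithm 1, put
$$G_k=\nabla f(x^k),\qquad\Omega_{k,i}=\bar g^k+\operatorname{clip}(\tilde g^{k,i}-\bar g^k,c)-G_k.$$
Let $\mathcal C_k$ be the event $\|\bar g^k-G_k\|\le c/2$. Write $\mathbb E_{k,i}$ for expectation conditional on the history before the $i$-th call of Sample in iteration $k$.

**Lemma 9 (Descent lemma).** *Suppose that Assumption 1 and (2) hold, and that $K\ge128\Delta^2R^2/\varepsilon^2$. Suppose that, on $\mathcal C_k$,*
$$\|\mathbb E_{k,i}\Omega_{k,i}\|\le\frac{6c}K,\qquad\mathbb E_{k,i}\|\Omega_{k,i}\|^2\le\frac{4c^2}K.\tag{14}$$
*Let $\mathcal E$ be the event that, for every $k$, the event $\mathcal C_k$ occurs and $x^k$ is $\Delta$-proximal for $y^k$. Then*
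$$\mathbb P\big(\mathcal E\text{ and }f(x^K)-f^*>\varepsilon\big)\le e^{-M}.$$

*Proof.* Let $a_k=k/(4\Lambda)$ and $A_k=k(k+1)/(8\Lambda)$. Then
$$A_k=A_{k-1}+a_k,\qquad a_k^2\le\frac{A_k}{2\Lambda},\qquad A_ky^k=A_{k-1}x^{k-1}+a_kv^{k-1}.$$
Define $\Phi_k=A_k(f(x^k)-f^*)+\frac12\|v^k-x^*\|^2$ and $\Omega_k=g^k-G_k=\frac1M\sum_i\Omega_{k,i}$. Convexity gives
$$A_k(f(x^k)-f^*)-A_{k-1}(f(x^{k-1})-f^*)\le A_k\langle G_k,x^k-y^k\rangle+a_k\langle G_k,v^{k-1}-x^*\rangle.$$
Since $x^*\in\mathcal B$,
$$\tfrac12\|v^k-x^*\|^2\le\tfrac12\|v^{k-1}-x^*\|^2-a_k\langle g^k,v^{k-1}-x^*\rangle+a_k^2\|G_k\|^2+a_k^2\|\Omega_k\|^2.$$
On $\mathcal E$, adding these inequalities and applying (13) yields
$$\Phi_k-\Phi_{k-1}\le\frac{A_k\Delta^2}{\Lambda}+a_k^2\|\Omega_k\|^2-a_k\langle\Omega_k,v^{k-1}-x^*\rangle.\tag{15}$$
The first terms on the right sum to at most
$$\frac{K^3\Delta^2}{4\Lambda^2}=\frac{64R^4\Delta^2}{\varepsilon^2K}\le\frac{R^2}2.$$

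To bound the other terms, define
$$X_{k,i}=\frac6{R^2}\,\mathbb I_{\mathcal C_k}\Big(a_k^2\|\Omega_{k,i}\|^2-a_k\langle\Omega_{k,i},v^{k-1}-x^*\rangle\Big).$$
By (2), $a_kc\le R/30$. On $\mathcal C_k$, Lemma 4 gives $a_k\|\Omega_{k,i}\|\le R/20$. Also, $\|v^{k-1}-x^*\|\le2R$. It follows that
$$|X_{k,i}|\le13\,\mathbb I_{\mathcal C_k}\,a_k\|\Omega_{k,i}\|/R\le1.$$
By (14),
$$\mathbb E_{k,i}X_{k,i}\le\frac6K\left(\frac4{900}+\frac{12}{30}\right)\le\frac3K,\qquad\mathbb E_{k,i}X_{k,i}^2\le\frac{169\cdot4}{900K}\le\frac1K.$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_{k,i}e^{X_{k,i}}\le e^{4/K}$. Hence $\mathbb E\exp(\sum_{k,i}X_{k,i})\le e^{4M}$. By Markov's inequality, $\sum_{k,i}X_{k,i}\le5M$, except with probability at most $e^{-M}$.

When this bound and $\mathcal E$ both hold, summing (15) and using $\|\Omega_k\|^2\le\frac1M\sum_i\|\Omega_{k,i}\|^2$ gives
$$\Phi_K\le\frac{R^2}2+\frac{R^2}2+\frac{R^2}{6M}\cdot5M\le2R^2.$$
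Since $A_K\ge2R^2/\varepsilon$, we conclude that $f(x^K)-f^*\le\varepsilon$. □

### D.2 Proximal lemma

The probabilities in this subsection are conditional on the history before the procedure is called.

**Lemma 10 (Proximal lemma).** *Suppose that Assumptions 1–4 hold and that $\Lambda\ge5\bar H/\tau$.*

*(a) With probability at least $1-e^{-M/4}$, we have $\|\mathrm{Center}(x)-\nabla f(x)\|\le48\sigma$.*

*(b) With probability at least $1-Je^{-M/4}$, the point $\mathrm{Prox}(y)$ is $108J\sigma$-proximal for $y$. Computing it takes $\mathcal O(M\tau J)$ calls.*

*Proof.* (a) Under $\pi$, Markov's inequality gives $\|h(x,\xi)\|\le16\sigma$ with probability at least $15/16$. After a wait of $2\tau$ steps, the conditional law of the state is within total variation $1/16$ of $\pi$. Lemma 3 therefore applies with $r=16\sigma$.

(b) Write $x=\mathrm{Prox}(y)$ and $G=\nabla f(x)$.

**Step 1: The case $H>\tau L$.** Here $\Lambda\ge5L$ and $\Lambda(y-x)=\bar g:=\mathrm{Center}(y)$. On the event in (a),
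$$\|G-\bar g\|\le48\sigma+\frac L\Lambda\|\bar g\|\le48\sigma+\frac15\big(\|G\|+\|G-\bar g\|\big).$$
Rearranging shows that $x$ is $60\sigma$-proximal. From now on, assume $H\le\tau L$.

**Step 2: One run.** Let $p_j$ minimize $f+\frac{\Lambda_j}2\|\cdot-y_j\|^2$, and put $g_j=\nabla f(p_j)=\Lambda_j(y_j-p_j)$. Both are determined before stage $j$ begins. The update can be written as
$$w^+=\frac H{H+\Lambda_j}\Big(w-\frac1H\nabla f(w,\xi)\Big)+\frac{\Lambda_j}{H+\Lambda_j}\,y_j.$$
The point $p_j$ is fixed by the same map with $\nabla f$ in place of $\nabla f(\cdot,\xi)$. Nonexpansiveness therefore gives
$$\|w^+-p_j\|\le\frac H{H+\Lambda_j}\|w-p_j\|+\frac{\|h(p_j,\xi)\|}{H+\Lambda_j}.$$
Iterating over the $T_j$ states of a run, we find that its endpoint satisfies
$$\Lambda_j\|w-p_j\|\le\frac{\|g_j\|}{27J}+\sum_t\omega_t\|h(p_j,\xi_t)\|,$$
with deterministic weights $\omega_t\ge0$ whose sum is at most $1$.

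For a stationary block of states, the last sum has mean at most $\sigma$. It thus exceeds $16\sigma$ with probability at most $1/16$. After the wait, the conditional law of the whole block is within total variation $1/16$ of the stationary law, by the Markov property.

Lemma 3 and a union bound show that, with probability at least $1-Je^{-M/4}$,
$$e_*:=\max_j\Lambda_j\|u_j-p_j\|\le\frac{\max_j\|g_j\|}{9J}+48\sigma.\tag{16}$$

**Step 3: Consecutive stages.** From $\Lambda_{j+1}=2\Lambda_j$ and $y_{j+1}=(y_j+u_j)/2$, we get
$$(g_{j+1}-g_j)+\Lambda_{j+1}(p_{j+1}-p_j)=\Lambda_j(u_j-p_j).$$
By convexity of $f$, the two terms on the left have a nonnegative inner product. Each of them therefore has norm at most $e_*$.

Since $x=u_J$ and $\Lambda_J\ge\tau\Lambda\ge L$, we also have $\|G-g_J\|\le e_*$. Summing over the stages gives
$$\|G-g_j\|\le Je_*\quad(1\le j\le J),\qquad\|x-p_1\|\le\frac{e_*}{\Lambda_J}+\sum_{j=2}^J\frac{e_*}{\Lambda_j}=\frac{e_*}\Lambda.$$
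Substituting the first bound into (16) yields $e_*\le\|G\|/(8J)+54\sigma$. Consequently,
$$\|G-\Lambda(y-x)\|\le\|G-g_1\|+\Lambda\|x-p_1\|\le2Je_*\le\tfrac14\|G\|+108J\sigma.$$

**Step 4: The number of calls.** Since $H/\Lambda\le\tau$ and $J\le2\tau$,
$$\sum_jT_j\le J+(J+2\tau)\ln(27J)=\mathcal O(\tau J).$$
Including the waits and the $M$ repetitions gives $\mathcal O(M\tau J)$ calls. □

### D.3 Main theorem, upper bound

*Proof of Theorem 3.* Put $\Delta=108J\sigma$. The choice of $K$ ensures that
$$\Lambda\ge5\bar H/\tau,\qquad c\ge96\,\sigma K^{1/\alpha},\qquad K\ge128\Delta^2R^2/\varepsilon^2.$$
By Lemma 10, the event $\mathcal E$ of Lemma 9 fails with probability at most $K(J+1)e^{-M/4}$.

We next verify (14) on $\mathcal C_k$. If the state used by Sample had law $\pi$, its output would be unbiased, with $\mathbb E\chi(\|h\|/c)\le(\sigma/c)^\alpha\le1/K$. Lemma 4 would then apply.

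The actual conditional law is within total variation $1/K$ of $\pi$, and $\|\Omega_{k,i}\|\le3c/2$. Changing the law alters the mean by at most $3c/K$, and the second moment by at most $9c^2/(4K)$. This proves (14).

By Lemma 9, the total failure probability is at most
$$K(J+1)e^{-M/4}+e^{-M}\le3KJe^{-M/4}\le\delta.$$
Each iteration uses $\mathcal O(M\tau(J+\ln K))$ calls, which gives the stated complexity. □

*Proof of Theorem 1.* The upper bound follows from Theorem 3 and the inequality $u^2\le1+u^{\alpha'}$.

Lemma 8 gives the first and third terms of the lower bound. For the second term, apply Theorem 2(i) with $\bar H\in[L,H]$ in place of $H$. Its instances satisfy Assumption 3 for every $\alpha\le2$, by Jensen's inequality. Since $\bar H\le\tau L$ and $\ell\ge1$, the threshold $N_0$ in Theorem 2(i) satisfies
$$N_0\ge\frac1{900\,\ell}\sqrt{\frac{\tau\bar HR^2}{\varepsilon}}.$$
If $N_0\ge\tau$, Theorem 2 gives $N^*>\lfloor N_0\rfloor$. Otherwise, Lemma 8 gives $N^*\ge\tau/2\ge N_0/2$.

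Finally, $\bar H\varepsilon/\sigma^2\le\tau\,(LR^2/\varepsilon)\,(\varepsilon/(\sigma R))^2$. Hence $\ell$ is bounded by the logarithms hidden in the notation. □

## E Oracle Complexity under Conditional Moments

*Proof of Theorem 4.* Run Algorithm 1 with the parameters (2), with $K\ge2$ and $M=\lceil4\ln(3K/\delta)\rceil$. Make three changes.

1. Center does not wait between calls.
2. $\mathrm{Prox}(y)=y-\mathrm{Center}(y)/\Lambda$.
3. Sample is the following MLMC estimator (Dorfman and Levy, 2022).

Let $n=\lceil\log_2K\rceil$. Draw an independent level $I$ with $\mathbb P(I=i)=2^{-i}$ for $i\ge1$. Let $\hat g_i$ denote the average of the next $2^i$ gradients at $x$. The estimator returns
$$\tilde g=\hat g_0+\mathbb I_{\{I\le n\}}\,2^I(\hat g_I-\hat g_{I-1}).$$
It uses $T=2^I$ calls if $I\le n$, and $T=1$ call otherwise. Thus $T\le2K$ and $\mathbb ET\le n+1$.

**Step 1: The event $\mathcal E$.** By Assumption 5, each gradient used by Center has error at most $16\sigma$ with conditional probability at least $15/16$. Hence Lemma 10(a) and Step 1 in the proof of Lemma 10(b) remain valid. If $\Lambda\ge5L$ and $c\ge96\sigma$, then $\mathcal E$ holds with $\Delta=60\sigma$, except with probability at most $2Ke^{-M/4}$.

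**Step 2: Splitting the noise.** Condition on the history before a call of Sample, and relabel its states as $\xi_1,\xi_2,\dots$. Given $I$,
$$\tilde g-\nabla f(x)=\sum_{t=1}^T\beta_t\,h(x,\xi_t)$$
with deterministic coefficients $\beta_t\in\{-1,0,1\}$. Write
$$h(x,\xi_t)=d_t+\bar h(\xi_{t-1}),\qquad\bar h(\xi)=\int h(x,\xi')\,Q(\xi,d\xi').$$
The $d_t$ are martingale differences with $\mathbb E\|d_t\|^\alpha\le(2\sigma)^\alpha$. By (3),
$$\mathbb E\Big[\Big\|\sum_{t=1}^T\beta_td_t\Big\|^\alpha\ \Big|\ I\Big]\le C_\alpha T(2\sigma)^\alpha.$$

The function $\bar h$ satisfies $\|\bar h\|\le\sigma$ and $\mathbb E_\pi\bar h=0$. Assumption 2 therefore gives $\|\mathbb E[\bar h(\xi_{t+r})\mid\xi_t]\|\le2\sigma4^{-\lfloor r/\tau\rfloor}$. Expanding the square, we obtain
$$\mathbb E\Big[\Big\|\sum_{t=1}^T\beta_t\bar h(\xi_{t-1})\Big\|^2\ \Big|\ I\Big]\le T\sigma^2\Big(1+4\sum_{r\ge1}4^{-\lfloor r/\tau\rfloor}\Big)\le6T\tau\sigma^2.\tag{17}$$

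Averaging over $I$ and using the properties of $\chi$ gives
$$\mathbb E\chi\left(\frac{\|\tilde g-\nabla f(x)\|}{c}\right)\le2(n+1)\left(C_\alpha\Big(\frac{2\sigma}c\Big)^\alpha+\frac{6\tau\sigma^2}{c^2}\right).$$
The levels telescope, so $\mathbb E\tilde g=\mathbb E\hat g_n$. The martingale part has mean zero. Applying (17) with $2^n$ coefficients equal to $1$ therefore yields
$$\|\mathbb E\tilde g-\nabla f(x)\|\le\sigma\sqrt{6\tau/K}.$$

**Step 3: Choosing $K$.** Recall that $c=\varepsilon K/(120R)$. Suppose that, for a sufficiently large constant $C=C(\alpha)$,
$$K\ge C\left(1+\sqrt{\frac{LR^2}\varepsilon}+n^{1/(\alpha-1)}\Big(\frac{\sigma R}\varepsilon\Big)^{\alpha'}+n\,\frac{\tau\sigma^2R^2}{\varepsilon^2}\right).$$
Then (4) holds, as do $\Lambda\ge5L$, $c\ge96\sigma$ and $K\ge128\Delta^2R^2/\varepsilon^2$. Since $n=\lceil\log_2K\rceil$, there is such a $K$ of the order stated in the theorem. Lemma 4 gives (14), so Lemma 9 applies.

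**Step 4: Counting calls.** The $KM$ calls of Sample have independent costs $T\le2K$. Each satisfies
$$\mathbb Ee^{T/(2K)}\le1+\mathbb ET/K\le e^{(n+1)/K}.$$
By Markov's inequality, their total exceeds $2KM(n+2)$ with probability at most $e^{-M}$. Center uses another $2KM$ calls. We stop the algorithm if it would exceed the budget $2KM(n+3)=\widetilde{\mathcal O}(K)$.

The total failure probability is at most $2Ke^{-M/4}+2e^{-M}\le\delta$. □
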